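# Asymptotically exact Tucker ranks of kernel interactions and their recovery from coarse Chebyshev grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much is gained by compressing the Chebyshev interpolant of a kernel in the Tucker format. We consider radial kernels on a pair of boxes, including the Laplace, thin-plate, multiquadric and Matérn kernels. The smallest rank that gives accuracy $\varepsilon$ in a given mode is asymptotic to $\log(1/\varepsilon)$ times the capacity of an explicit planar condenser. For distant boxes, this rank is two thirds of the required number of Chebyshev nodes, or one half if the boxes are separated along the axis of that mode. We also prove that, for the kernels named above, the block selection method of Saibaba, Minster and Kilmer attains the optimal ranks, even when its coarse grid has far fewer nodes per mode than the rank.

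## 1 Introduction

Low-rank approximations of the interaction between a source box and a target box are a basic ingredient of fast solvers for integral equations and Gaussian processes. In $D$ spatial dimensions, a kernel $\kappa(\mathbf x,\mathbf y)$ is a function of $N=2D$ scalar variables, and one can seek a Tucker approximation

$$\kappa(\xi_1,\dots,\xi_N)\approx\sum_{i_1=1}^{\ell_1}\cdots\sum_{i_N=1}^{\ell_N}c_{i_1,\dots,i_N}\,\phi^{(1)}_{i_1}(\xi_1)\cdots\phi^{(N)}_{i_N}(\xi_N).\tag{1}$$

The black-box fast multipole method [4] uses Chebyshev interpolation with $n$ nodes per variable. Saibaba, Minster and Kilmer [11] compress the resulting tensor to multirank $(\ell,\dots,\ell)$, which pays off if $\ell$ is substantially smaller than $n$. Their cheapest algorithm, block selection, computes the factors from a coarse grid with $n_b$ nodes per variable. They give no error bound for it. It is accurate in their kernel experiments, apart from a loss of accuracy for the Gaussian kernel. This raises two questions. What is the ratio $\ell/n$? And how coarse can the grid be without spoiling that ratio?

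Several upper bounds on the ranks are known. Polynomial interpolation gives $\ell\le n$, and is also the basis of the error analysis of hierarchical matrices with Tucker blocks [9]. Exponential sums give bounds for Newton-type kernels [7], and are used in [3] to exhibit functions whose ranks are much smaller than their degrees. Rational approximation gives bounds for matrices and tensors with displacement structure [1, 12].

The closest result is due to Webb [14]. If a kernel extends analytically in one variable from a set $E$ to the complement of a set $F$, he bounds its ranks using the capacity of the condenser $(E,F)$. For $1/r^2$, this is the upper bound in our Theorem 1. For a kernel such as $1/r$, however, $F$ must include branch cuts, and the resulting bound is not sharp in general (see Section 3.3). We are not aware of matching lower bounds for the kernels considered here.

**Contributions and Contents.** Our main results are as follows.

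1. We find the leading term of the optimal Tucker ranks for a class that contains all eight non-Gaussian kernels tested in [11]. The constant does not depend on the type or strength of the singularity.
2. We show that the ratio $\ell/n$ has a limit as $\varepsilon\to0$. As the boxes move apart, this limit tends to $2/3$ or $1/2$.
3. For those eight kernels, we prove that block selection attains the optimal ranks with $n_b\approx\ell^\gamma$. Any $\gamma>2/3$ works for all boxes, and any $\gamma>1/(2D-2)$ works for almost all boxes.

Section 2 reviews widths, condensers and the algorithms. Section 3 determines the ranks, and Section 4 analyzes block selection. The two longer proofs are in the appendices.

## 2 Background

### 2.1 Widths and condensers

Let $E$ be a compact interval. The Kolmogorov widths of a bounded set $\mathcal A\subset C(E)$ are

$$d_k(\mathcal A)=\inf_{\dim V\le k}\ \sup_{f\in\mathcal A}\ \inf_{v\in V}\|f-v\|_\infty ,$$

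where complex subspaces $V$ are allowed.

Let $\varphi$ map $\widehat{\mathbb C}\setminus E$ conformally onto the exterior of the unit disk, with $\varphi(\infty)=\infty$. The level curves of $|\varphi|$ are the Bernstein ellipses of $E$. For compact $F\subset\widehat{\mathbb C}\setminus E$, define

$$G_E(z,w)=\log\left|\frac{\varphi(z)\overline{\varphi(w)}-1}{\varphi(z)-\varphi(w)}\right|,\qquad \lambda(E,F)=\min_\mu\iint G_E\,d\mu\,d\mu,\tag{2}$$

where $\mu$ ranges over probability measures on $F$. The number $1/\lambda(E,F)$ is the capacity of the condenser $(E,F)$. We use three standard facts [10]: the minimizer is unique when the energy is finite, $\lambda$ is continuous along decreasing sequences of compact sets, and adding a point to $F$ does not change $\lambda$.

Let $\mathcal U(F)$ consist of the restrictions to $E$ of functions that are analytic and bounded by $1$ outside $F$. If $F$ is a finite union of disjoint closed Jordan domains, Widom's theorem [15] states that

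$$\lim_{k\to\infty}d_k(\mathcal U(F))^{1/k}=e^{-\lambda(E,F)}.\tag{3}$$

### 2.2 Randomized interpolatory compression

Let $\mathcal M\in\mathbb R^{n_1\times\dots\times n_N}$ contain the values of $\kappa$ at Chebyshev nodes of the first kind, and let $\mathbf M_{(j)}$ be its mode-$j$ unfolding. We recall two methods from [11], allowing the sizes to depend on the mode.

**Algorithm 1.** Given target ranks $r_j\ge2$ and oversampling $p\ge2$, set $\ell_j=r_j+p$. For $j=1,\dots,N$:

1. In *Method 1*, set $\mathbf X_j=\mathbf M_{(j)}$. In *Method 2* (block selection), let $\mathbf X_j\in\mathbb R^{n_j\times n_b^{N-1}}$ be the unfolding obtained with $n_j$ nodes in mode $j$ and $n_b$ Chebyshev nodes in every other mode.
2. Draw a standard Gaussian matrix $\boldsymbol\Omega_j$ with $\ell_j$ columns. Let $\mathbf Q_j$ be the orthonormal factor in a thin QR factorization of $\mathbf X_j\boldsymbol\Omega_j$.
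3. Select $\ell_j$ rows $\mathcal J_j$ of $\mathbf Q_j$ by strong rank-revealing QR with parameter $2$. Set $\mathbf A_j=\mathbf Q_j\mathbf Q_j(\mathcal J_j,:)^{-1}$.

Return the Chebyshev interpolant $\widehat\kappa$ of $\widehat{\mathcal M}=\mathcal M(\mathcal J_1,\dots,\mathcal J_N)\times_1\mathbf A_1\cdots\times_N\mathbf A_N$.

In [11], the ratios $n_j/n_b$ are powers of $3$, so that the grids are nested. Our analysis permits this choice but does not need it.

By [8, Theorem 10.5], if $\ell_j$ does not exceed either dimension of $\mathbf X_j$, then

$$\mathbb E\|(\mathbf I-\mathbf Q_j\mathbf Q_j^\top)\mathbf X_j\|_F\le\Big(1+\frac{r_j}{p-1}\Big)^{1/2}\Big(\sum_{i>r_j}\sigma_i(\mathbf X_j)^2\Big)^{1/2}.\tag{4}$$

The matrix $\boldsymbol\Pi_j=\mathbf A_j\mathbf I(\mathcal J_j,:)$ is a projector onto the range of $\mathbf Q_j$. By [6] and [11, Appendix A],

$$\|\boldsymbol\Pi_j\|_2\le\sqrt{1+4\ell_j(n_j-\ell_j)}.\tag{5}$$

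## 3 Tucker ranks of kernel interactions

### 3.1 Problem Setup and Notation

Let $D\ge2$. Let $\mathcal B_s=I_1\times\dots\times I_D$ and $\mathcal B_t=I_{D+1}\times\dots\times I_{2D}$ be products of compact intervals of positive length. We consider real kernels

$$\kappa(\mathbf x,\mathbf y)=\Phi(\sigma^2+r^2),\qquad r=\|\mathbf x-\mathbf y\|_2,\qquad\sigma\ge0 .$$

If $\sigma=0$, we require the boxes to be disjoint. Throughout, $\Phi$ has one of the forms

$$\begin{aligned}\text{(P)}\quad&\Phi(q)=q^\alpha g(q)+g_0(q),&&\alpha\in\mathbb R\setminus\{0,1,2,\dots\},\\ \text{(L)}\quad&\Phi(q)=q^\alpha g(q)\log q+g_0(q),&&\alpha\in\{0,1,2,\dots\},\end{aligned}$$

where $g$ and $g_0$ are entire and $g(0)\ne0$. For Method 2 only, we also assume that there are constants $a,b,c$ with

$$q\Phi''=a\Phi'+b\Phi+c,\qquad bc=0.\tag{6}$$

Table 1 lists examples. The Matérn row follows from Bessel's equation and the series for $K_\nu$.

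| Kernel | Form | $\alpha$ | $(a,b,c)$ |
|---|---|---|---|
| $1/r$ and $1/r^2$ | (P) | $-1/2$ and $-1$ | $(\alpha-1,0,0)$ |
| $\sqrt{\sigma^2+r^2}$ | (P) | $1/2$ | $(-1/2,0,0)$ |
| $-\log r$ | (L) | $0$ | $(-1,0,0)$ |
| $r^2\log r$ | (L) | $1$ | $(0,0,1/2)$ |
| Matérn, $r^\nu K_\nu(kr)$ | (P), or (L) for integer $\nu$ | $\nu$ | $(\nu-1,k^2/4,0)$ |

*Table 1. Kernels covered by all of our results.*

Fix a mode $j$, and let $j'=j\pm D$ be the mode of the same spatial coordinate in the other box. Put $E_j=I_j$ and $Y_j=I_{j'}$. Let $S_j=[t_{j,-}^2,t_{j,+}^2]$, with $t_{j,\pm}\ge0$, be the range of

$$s=\sigma^2+\sum_i(x_i-y_i)^2,$$

where the sum is over the other $D-1$ spatial coordinates. Define a rectangle and its union with its complex conjugate:

$$R_j=\{y+\mathrm it:\ y\in Y_j,\ t_{j,-}\le t\le t_{j,+}\},\qquad F_j=R_j\cup\overline{R_j}.$$

The set $F_j$ is disjoint from $E_j$. The mode-$j$ fibers of $\kappa$ are exactly the functions

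$$K_z(x)=\Phi\big((x-z)(x-\bar z)\big),\qquad x\in E_j,\quad z\in R_j.$$

We denote this set of functions by $\mathcal K_j$. With $\varphi$ the map associated with $E_j$, we put

$$\lambda_j=\lambda(E_j,F_j),\qquad\rho_j=\min_{z\in F_j}|\varphi(z)|.$$

### 3.2 Exact rates

Let $\ell_j(\varepsilon)$ be the least $k$ with $d_k(\mathcal K_j)\le\varepsilon$. Every approximation (1) with uniform error at most $\varepsilon$ has $\ell_j\ge\ell_j(\varepsilon)$. Let $n_j(\varepsilon)$ be the least $n$ such that every fiber in $\mathcal K_j$ is within $\varepsilon$ of a polynomial of degree less than $n$. The following theorem is proved in Appendix A.

**Theorem 1.** *Let $\Phi$ have the form (P) or (L). For every mode $j$,*

$$\lim_{\varepsilon\to0}\frac{\ell_j(\varepsilon)}{\log(1/\varepsilon)}=\frac1{\lambda_j},\qquad\lim_{\varepsilon\to0}\frac{n_j(\varepsilon)}{\log(1/\varepsilon)}=\frac1{\log\rho_j}.$$

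Thus the rank needed for each additional digit is determined by the boxes and $\sigma$ alone. The smoothness and length scale of a Matérn kernel, for example, affect only lower-order terms. Theorem 3 shows that these asymptotic ranks can be attained in all modes at once.

### 3.3 The gain over Chebyshev interpolation

**Corollary 2.** *The ratio $\ell_j(\varepsilon)/n_j(\varepsilon)$ tends to $\theta_j=(\log\rho_j)/\lambda_j$, and $0<\theta_j<1$. Fix $\sigma$ and the side lengths, and let $\Delta=\operatorname{dist}(\mathcal B_s,\mathcal B_t)\to\infty$. Then*

$$\log\rho_j=\log\Delta+O(1),\qquad\lambda_j=2\log\Delta-\tfrac12\log(1+t_{j,-})+O(1).$$

*In particular, suppose one box is translated to infinity in a fixed direction. Then $\theta_j\to1/2$ if this direction is parallel to the axis of mode $j$, and $\theta_j\to2/3$ otherwise.*

*Proof.* We omit the index $j$. The set $\{|\varphi|\ge\rho\}$ contains $F$. Its minimal energy is $\log\rho$, and the support of its unique minimizer is the whole ellipse $|\varphi|=\rho$. The set $F$ does not contain this ellipse, since it meets the real axis on at most one side of $E$. Hence $\lambda>\log\rho>0$. Area measure on $F$ has finite energy, so $\lambda<\infty$.

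The side lengths of $R$ stay bounded above and away from zero as the boxes move. Indeed, $t=(\sigma^2+\|\mathbf u\|^2)^{1/2}$, where $\mathbf u$ ranges over a translate of a fixed box. On $F$ we therefore have $|\varphi|\asymp\Delta$, which gives the formula for $\log\rho$. The Joukowski formula for $\varphi^{-1}$ also gives $|\varphi(z)-\varphi(w)|\asymp|z-w|$ on $F$. Consequently,

$$G_E(z,w)=2\log\Delta-\log|z-w|+O(1),\qquad z,w\in F.$$

Distances are $O(1)$ within a rectangle and $O(1+t_-)$ between the two rectangles. A probability measure with mass $m$ on $R$ thus has energy at least

$$2\log\Delta-2m(1-m)\log(1+t_-)-O(1).$$

Since $2m(1-m)\le1/2$, this proves the lower bound on $\lambda$. Normalized area measure gives the matching upper bound. Finally, $t_-$ is constant under translation along the axis of the mode, and $t_-\asymp\Delta$ for any other direction. ∎

For distant boxes in an oblique direction, the optimal core is therefore a fraction $(2/3)^{2D}$ of the Chebyshev tensor. This is about $20\%$ for $D=2$ and $9\%$ for $D=3$. Here the limit $\varepsilon\to0$ is taken first.

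It matters that $F_j$ contains no branch cuts between the rectangles. Suppose that the boxes separate along a diagonal, and that we add the vertical cuts from $z$ to $\bar z$ in order to apply [14] to $1/r$. The same computation then gives $\lambda=\log\Delta+O(1)$, which shows no gain over polynomials to leading order.

## 4 Application: optimality of block selection

### 4.1 Error analysis

We aim at accuracy $e^{-L}$, where $L\to\infty$ and the kernel and boxes are fixed. Call a quantity *small* if its modulus is at most $e^{-L+o(L)}$. Multiplication by $e^{o(L)}$, and in particular by a power of $L$, preserves smallness.

**Theorem 3.** *Let $\Phi$ have the form (P) or (L). Run Algorithm 1 with fixed $p\ge2$, with $r_j=\lceil L/\lambda_j\rceil$, and with $L/\log\rho_j\le n_j=O(L)$. Then, with probability at least $1-1/L$,*

$$\max_{\mathcal B_s\times\mathcal B_t}|\kappa-\widehat\kappa|\le e^{-L+o(L)}$$

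*in each of the following cases.*

* *(a) Method 1 is used.*
* *(b) Method 2 is used, (6) holds, and $L^\gamma\le n_b\le L$ for a fixed $\gamma>2/3$.*
* *(c) Method 2 is used, (6) holds, $L^\gamma\le n_b\le L$ for a fixed $\gamma>1/(2D-2)$, and the endpoints of the boxes lie outside a certain null set in $\mathbb R^{4D}$.*

By Theorem 1, no rank can be reduced by a constant factor. Parts (b) and (c) cannot be explained by interpolation on the coarse grid, whose error is at least $e^{-O(n_b)}$. They rest instead on the next result, proved in Appendix B.

**Proposition 4.** *Assume case (b) or (c), and fix a mode. Let $y_1>\dots>y_{n_b}$ be the coarse nodes in $Y$, and let $Z\subset S$ be the set of values of $s$ on the coarse grid. For each $L$, let $\nu$ be a measure on $E$ of total variation at most $1$, and put*

$$u(y,s)=\int_E\Phi\big((x-y)^2+s\big)\,d\nu(x).$$

*If $u$ is uniformly small on $\{y_1,\dots,y_{n_b}\}\times Z$, then it is uniformly small on $Y\times S$.*

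By choosing a worst measure for each $L$, we see that the conclusion is uniform over all $\nu$ that satisfy a given small bound on the grid.

*Proof of Theorem 3.* For large $L$, we have $\ell_j<n_j$ by Corollary 2, and $\mathbf X_j$ has more than $\ell_j$ columns. By Theorem 1, $d_{r_j}(\mathcal K_j)$ is small. The columns of $\mathbf X_j$ are sampled fibers and its size is polynomial in $L$, so the right side of (4) is small. Markov's inequality shows that, with probability at least $1-1/L$, all $N$ residuals $\|(\mathbf I-\mathbf Q_j\mathbf Q_j^\top)\mathbf X_j\|_F$ are small.

On this event, $\|(\mathbf I-\mathbf Q_j\mathbf Q_j^\top)\mathbf M_{(j)}\|_F$ is also small. In case (a) there is nothing to prove. In the other cases, let $\mathbf v$ be any unit vector orthogonal to the range of $\mathbf Q_j$. Apply Proposition 4 to the measure with masses $v_i/\sqrt{n_j}$ at the $n_j$ nodes of $E_j$. Since the entries of $\mathbf v^\top\mathbf X_j$ are small, so are those of $\mathbf v^\top\mathbf M_{(j)}$, uniformly in $\mathbf v$. This proves the claim.

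Next, $\mathbf I-\boldsymbol\Pi_j=(\mathbf I-\boldsymbol\Pi_j)(\mathbf I-\mathbf Q_j\mathbf Q_j^\top)$. Telescoping over the modes, as in [11], gives

$$\|\mathcal M-\widehat{\mathcal M}\|_F\le\sum_{j=1}^N\Big(\prod_{i\le j}(1+\|\boldsymbol\Pi_i\|_2)\Big)\|(\mathbf I-\mathbf Q_j\mathbf Q_j^\top)\mathbf M_{(j)}\|_F,$$

which is small by (5). The Lebesgue constants of the nodes are $O(\log L)$ [13], so the interpolant of $\mathcal M-\widehat{\mathcal M}$ is small. The error of the uncompressed interpolant is at most a power of $\log L$ times the sum of the polynomial approximation errors in the individual modes. These are small by Theorem 1 and the choice of $n_j$. ∎

### 4.2 Computational cost

Take $n_b=\lceil L^\gamma\rceil$ with $\gamma<1$. Method 2 then computes all factor matrices from $O(L^{1+\gamma(N-1)})=o(L^N)$ kernel evaluations. For $D=3$ and almost all boxes, this count can be $O(L^{9/4+\eta})$ for any $\eta>0$, compared with order $L^6$ for Method 1. To leading order, Method 2 evaluates only as many entries as the smallest possible core contains; see Table 2.

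| Approach | Core entries | Kernel evaluations |
|---|---|---|
| Chebyshev interpolation | $\prod_jL/\log\rho_j$ | $\prod_jL/\log\rho_j$ |
| Method 1 | $\prod_jL/\lambda_j$ | $\prod_jL/\log\rho_j$ |
| Method 2 | $\prod_jL/\lambda_j$ | $\prod_jL/\lambda_j$ |
| Any approximation (1) | at least $\prod_jL/\lambda_j$ | |

*Table 2. Costs for accuracy $e^{-L}$, up to factors $1+o(1)$.*

Since $\mathbf X_j$ has only $n_b^{2D-1}$ columns, it cannot have the required rank if $\gamma<1/(2D-1)$. For the Gaussian kernel, which is outside our class, $\mathbf X_j$ has rank at most $n_b$, because changing $s$ only rescales a fiber. This is consistent with the loss of accuracy reported for that kernel in [11, Experiment 3].

## 5 Conclusions and future work

For the standard singular and Matérn kernels, Tucker compression improves on Chebyshev interpolation by a constant factor in each mode. We identified this factor and proved that block selection attains it from a coarse grid of sublinear size. The results are asymptotic: we have not tried to optimize the $o(L)$ terms, and we report no numerical experiments. Two questions remain open. One is the smallest admissible exponent $\gamma$, particularly for equal cubes, which may belong to the exceptional set in Theorem 3(c). The other is the rate for kernels such as $1/r+1/r^2$, whose branch cuts cannot be removed by a single factor.

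## Appendix A. Proof of Theorem 1

We omit the index $j$ and first prove that $d_k(\mathcal K)^{1/k}\to e^{-\lambda}$, which is equivalent to the first limit.

Call a set *negligible* if $d_k^{1/k}\to0$. Bounded finite-dimensional sets are negligible. By Taylor truncation, so are families of entire functions that are uniformly bounded on compact sets. Sums of negligible sets, and their products with a fixed continuous function, are negligible.

Suppose that $\mathcal A$ lies in the sum of a negligible set $\mathcal N$ and a multiple of the closed absolutely convex hull of $\mathcal B$. For every $\eta>0$,

$$d_{k+\lceil\eta k\rceil}(\mathcal A)\le C\,d_k(\mathcal B)+d_{\lceil\eta k\rceil}(\mathcal N).\tag{7}$$

Hence the upper and lower limits of $d_k^{1/k}$ for $\mathcal A$ are at most the corresponding limits for $\mathcal B$.

**Removing the branch cuts.** Let $z_0$ be the center of $R$. Write $q=(x-z)(x-\bar z)$ and $q_0=(x-z_0)(x-\bar z_0)$, and define

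$$\Theta_z(x)=\log\frac{x-z}{x-z_0}+\log\frac{x-\bar z}{x-\bar z_0}.$$

With principal logarithms, $\Theta_z$ is analytic outside $F$, because $R$ is convex. On $E$ we have $\log q=\log q_0+\Theta_z$. Therefore

$$\begin{aligned}\text{(P)}\quad&K_z=q_0^\alpha H_z+g_0(q),&&H_z=g(q)e^{\alpha\Theta_z},\\ \text{(L)}\quad&K_z=H_z+q^\alpha g(q)\log q_0+g_0(q),&&H_z=q^\alpha g(q)\Theta_z.\end{aligned}\tag{8}$$

The terms without $H_z$ form negligible families, and $q_0$ is a fixed positive function on $E$. By (7), it suffices to find the rate for $\mathcal H=\{H_z:z\in R\}$.

**Upper bound.** Let $F^\eta$ be the union of the closed $\eta$-neighborhood of $F$ and $\{|x|\ge1/\eta\}\cup\{\infty\}$. The functions $H_z$ are analytic and uniformly bounded outside $F^\eta$. For sufficiently small $\eta$, (3) gives $\limsup d_k(\mathcal H)^{1/k}\le e^{-\lambda(E,F^\eta)}$. As $\eta\to0$, these sets decrease to $F\cup\{\infty\}$, so $\lambda(E,F^\eta)\to\lambda$.

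**Lower bound.** We represent essentially every function analytic outside the rectangles as an average of the $H_z$. This resembles the use of equivalent densities in [16]. The operator argument is the classical one for singular integral equations [5].

Let $\Psi$ map the unit disk conformally onto the interior of $R$, with $\Psi(0)=z_0$. For $0<\varrho<1$, let $F_\varrho$ be the union of $\Psi(\{|\zeta|\le\varrho\})$ and its conjugate. Fix $\varrho<\varrho'<1$ and put $\psi(\zeta)=\Psi(\varrho'\zeta)$. For $\mu\in L^2(\mathbb T)$, where $\mathbb T$ is the unit circle, set

$$f_\mu(x)=\int_{\mathbb T}H_{\psi(\tau)}(x)\,\mu(\tau)\,\frac{|d\tau|}{2\pi}.$$

**Lemma 5.** *There is a closed subspace $W$ of finite codimension in $H^\infty(\widehat{\mathbb C}\setminus F_\varrho)$ such that every $f\in W$ can be written on $E$ as $f=f_\mu+e$. Here $\|\mu\|_2\le C\|f\|_\infty$, and $e$ is entire with $\max_{|x|\le T}|e(x)|\le C_T\|f\|_\infty$ for every $T$.*

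*Proof.* Let $z=\psi(\tau)$ with $|\tau|=1$. The points $z$ and $z_0$ lie in the same component of $F_{\varrho'}$, as do their conjugates. Hence $\Theta_z$, $H_z$ and $f_\mu$ continue analytically from $\mathbb C\setminus F$ to $\mathbb C\setminus F_{\varrho'}$.

The divided difference $\psi[\zeta,\tau]$ is analytic and has no zeros for $|\zeta|,|\tau|<1/\varrho'$. For $x=\psi(\zeta)$ with $1<|\zeta|<1/\varrho'$,

$$\frac{x-z}{x-z_0}=\Big(1-\frac\tau\zeta\Big)\frac{\psi[\zeta,\tau]}{\psi[\zeta,0]}.$$

The second logarithm in $\Theta_z$ is analytic in the interior of $R$. Thus $\Theta_z(\psi(\zeta))=\log(1-\tau/\zeta)+\chi(\zeta,\tau)$, where $\chi$ is continuous and is analytic in $\zeta$ on the whole disk $|\zeta|<1/\varrho'$. Up to a function analytic in this disk,

$$H_z(\psi(\zeta))=\Lambda(\tau/\zeta)\,B(\zeta,\tau),$$

where

$$\begin{aligned}\text{(P)}\quad&\Lambda(w)=(1-w)^\alpha,&&B=g(q)e^{\alpha\chi},\\ \text{(L)}\quad&\Lambda(w)=(1-w)^\alpha\log(1-w),&&B=g(q)\big(\zeta\,\psi[\zeta,\tau]\,(x-\bar z)\big)^\alpha.\end{aligned}$$

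In both cases, the following properties hold.

* The Taylor coefficients of $\Lambda$ satisfy $\Lambda_m\sim c_\alpha m^{-\alpha-1}$ with $c_\alpha\neq0$. Namely, $c_\alpha=1/\Gamma(-\alpha)$ in case (P), and $c_\alpha=(-1)^{\alpha+1}\alpha!$ in case (L).
* We have $B=\sum_{i\ge0}B_i(\tau)\zeta^i$, where $\|B_i\|_\infty$ decays geometrically.
* The continuous function $\beta(\tau)=B(\tau,\tau)$ has no zeros on $\mathbb T$, because $g(0)\ne0$ and $z\ne\bar z$.

For $m\ge1$, take the Laurent coefficient of $\zeta^{-m}$ in $f_\mu\circ\psi$ and multiply it by $m^{\alpha+1}/c_\alpha$. The result is

$$\sum_{i\ge0}\gamma_{m,i}\int_{\mathbb T}\tau^{m+i}B_i(\tau)\mu(\tau)\frac{|d\tau|}{2\pi},\qquad\gamma_{m,i}=\frac{m^{\alpha+1}\Lambda_{m+i}}{c_\alpha}.\tag{9}$$

Here $|\gamma_{m,i}|\le C(1+i)^{|\alpha+1|}$, and $\gamma_{m,i}\to1$ as $m\to\infty$ for each fixed $i$. The diagonal operators with entries $\gamma_{m,i}-1$ are therefore compact on $\ell^2$, and the sum over $i$ converges in operator norm. So, up to a compact operator applied to $\mu$, the sequence (9) consists of the Fourier coefficients of $\beta\mu$ at the frequencies $-m$.

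Now repeat the calculation in the conjugate rectangle, with $\psi^*(\zeta)=\overline{\psi(\bar\zeta)}$. Since $\bar z=\psi^*(\bar\tau)$, the role of $\tau$ is played by $\bar\tau$. Up to a compact operator, we obtain the Fourier coefficients of $\beta^*\mu$ at the frequencies $+m$, where $\beta^*$ is again continuous and has no zeros.

Let $\mathcal Cf$ denote the pair of rescaled sequences of negative Laurent coefficients of $f\circ\psi$ and $f\circ\psi^*$. We regard them as the negative and positive Fourier coefficients of a function in the mean-zero subspace $L^2_0(\mathbb T)$. If $P_\pm$ are the projections onto positive and negative frequencies, we have shown that

$$\mathcal Cf_\mu=P_-(\beta\mu)+P_+(\beta^*\mu)+(\text{compact operator})\,\mu .$$

Multiplication by a continuous function commutes with $P_\pm$ up to a compact operator. Indeed, the commutator has finite rank for trigonometric polynomials, and the general case follows by uniform approximation. For $v\in L^2_0$, the choice $\mu=(P_-v)/\beta+(P_+v)/\beta^*$ therefore gives $\mathcal Cf_\mu=(I+\mathcal T)v$ with $\mathcal T$ compact. The range of $I+\mathcal T$ is closed and has finite codimension, and $I+\mathcal T$ has a bounded right inverse on this range.

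The map $\mathcal C$ is bounded on $H^\infty(\widehat{\mathbb C}\setminus F_\varrho)$, since the relevant coefficients decay geometrically. Let $W$ be the preimage of the range of $I+\mathcal T$. For $f\in W$, we obtain $\mu$ with $\mathcal Cf_\mu=\mathcal Cf$ and $\|\mu\|_2\le C\|f\|_\infty$.

The function $e=f-f_\mu$ is analytic on $\mathbb C\setminus F_{\varrho'}$, and neither $e\circ\psi$ nor $e\circ\psi^*$ has negative Laurent coefficients. Hence $e$ continues across both components of $F_{\varrho'}$ and is entire. Its bounds follow from the maximum principle on large circles. ∎

The subspace $W$ has a finite-dimensional complement with bounded projections. By Lemma 5, we may therefore apply (7) with $\mathcal A=\mathcal U(F_\varrho)$ and $\mathcal B=\mathcal H$. Together with (3), this gives

$$\liminf_{k\to\infty} d_k(\mathcal H)^{1/k}\ge e^{-\lambda(E,F_\varrho)}.$$

To let $\varrho\to1$, take the minimizing measure on $F$ and contract each rectangle toward its center by a factor $1-\eta$. (A common edge is assigned to $R$.) The new measure is supported in some $F_\varrho$. Every distance is at least $1-\eta$ times its old value, and $G_E(z,w)+\log|z-w|$ is continuous on $F\times F$. The energy thus increases by at most $o(1)$ as $\eta\to0$. Hence $\lambda(E,F_\varrho)\to\lambda$, which proves the first limit.

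**Polynomial degrees.** By (8), the fibers are analytic and uniformly bounded in every Bernstein ellipse with parameter less than $\rho$. Their approximation errors in degree less than $n$ are therefore at most $\rho^{-n+o(n)}$ [13].

For the converse, note that $|\varphi(z_0)|>\rho$ by the minimum principle. Choose $z_1$ in the interior of $R$ with $|\varphi(z_1)|<|\varphi(z_0)|$, and choose $\varrho$ so that $z_1$ is interior to $F_\varrho$. Since $W$ has finite codimension, it contains a nonzero finite combination $f$ of the functions $(x-z_1)^{-i}$, $i\ge1$. Let $\mu$ be given by Lemma 5.

By (8), the function $\int K_{\psi(\tau)}\mu(\tau)\,|d\tau|$ is meromorphic inside the Bernstein ellipse through $z_0$, and it has exactly one pole there, at $z_1$. Its $n$th Chebyshev coefficient is therefore $P(n)\varphi(z_1)^{-n}$ plus an exponentially smaller term, where $P$ is a nonzero polynomial and we normalize $\varphi'(\infty)>0$. Its distance from the polynomials of degree less than $n$ is thus at least a constant times $|\varphi(z_1)|^{-n}$ for large $n$. Since this function is an integral of fibers against a fixed density, the same holds for the worst fiber. Letting $|\varphi(z_1)|\to\rho$ proves the second limit. ∎

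## Appendix B. Proof of Proposition 4

We first extend smallness along the lines $y=y_i$. An approximate Schwarz reflection principle then carries it between these lines. The interplay of reflections and irrational ratios is familiar from the Dirichlet problem for the vibrating string [2].

Put $\delta=1/\log L$. Call a set, depending on $L$, *rich* in an interval $I$ if, for large $L$, every subinterval of length $\delta^4$ contains at least $L$ of its points with mutual distances at least $L^{-C}$. Here $C$ is fixed. In particular, a set is rich if every point of $I$ is within $O(L^{-1-\eta})$ of it, for some $\eta>0$.

**Lemma 6.** *Let $f$, depending on $L$, be analytic and uniformly bounded in a fixed complex neighborhood of $I$. If $f$ is small on a set that is rich in $I$, then $f$ is small on the complex $\delta$-neighborhood of $I$.*

*Proof.* Given a point $s$ in that neighborhood, take an interval $J\subset I$ of length $\delta$ whose points are all within $2\delta$ of $s$. Put

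$$Q=\lceil\log^2L\rceil,\qquad k=\Big\lceil\frac{L}{Q\sqrt{\log\log L}}\Big\rceil,\qquad m=Qk.$$

Divide $J$ into $2Q$ equal cells. In every second cell, choose $k$ separated points of the rich set. Call the chosen points $s_1,\dots,s_m$. If $s_i$ lies in the $l$th chosen cell, then

$$\prod_{i'\ne i}|s_i-s_{i'}|\ge L^{-Ck}\Big[(l-1)!\,(Q-l)!\,\Big(\frac\delta{2Q}\Big)^{Q-1}\Big]^k\ge L^{-Ck}\Big(\frac\delta{4e}\Big)^{m-k}.$$

Here we used $(l-1)!(Q-l)!\ge(Q-1)!/2^{Q-1}\ge(Q/2e)^{Q-1}$. Each Lagrange polynomial is therefore at most $L^{Ck}(8e)^m=e^{o(L)}$ in modulus at $s$. So the polynomial interpolant of $f$ is small at $s$. By Hermite's formula, the interpolation error is $O((C'\delta)^m)$. This is small because $m\log(1/\delta)/L\to\infty$. ∎

**Lemma 7.** *In cases (b) and (c), the set $Z$ is rich in $S$.*

*Proof.* Consider case (b) and one spatial coordinate. Every value of the difference $x-y$ is attained with one variable at an endpoint of its interval. Suppose that $x$ is at its left endpoint; the other cases are symmetric.

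Increase $x$ and $y$ by the same amount, of order at most $1/n_b$, until $y$ is a node. If there is no node to the right of $y$, instead round $y$ to the last node, with error $O(n_b^{-2})$. The point $x$ is now within $O(1/n_b)$ of an endpoint, where the Chebyshev spacing is $O(n_b^{-3/2})$. Rounding $x$ therefore approximates the original difference to within $O(n_b^{-3/2})$. Doing this in each coordinate shows that every point of $S$ is within $O(L^{-3\gamma/2})$ of $Z$. Since $3\gamma/2>1$, the set $Z$ is rich.

For case (c), use the centers and half-lengths of the intervals as parameters, restricted to a bounded set. At a grid point, write $x_i-y_i=w_i+e_i$, where $w_i$ is the difference of the centers and $e_i$ is linear in the half-lengths. Take two distinct points of the $(2D-2)$-dimensional coarse grid, with values $s$ and $s'$.

For some $i$, the difference $e_i-e_i'$ has slope of modulus at least $n_b^{-2}$ in one of the half-lengths. Also, $s-s'$ is affine in $w_i$ with slope $2(e_i-e_i')$. By treating the cases $|e_i-e_i'|\le\eta$ and $|e_i-e_i'|>\eta$ separately, we see that $|s-s'|\le\eta^2$ on a parameter set of measure $O(\eta n_b^2)$.

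Take $\eta=n_b^{-4D}$ and sum over the at most $n_b^{4D-4}$ pairs. The total measure is $O(n_b^{-2})$, which is summable. By the Borel–Cantelli lemma, for almost all boxes and all large $n_b$, distinct grid points give values of $s$ at least $n_b^{-8D}\ge L^{-8D}$ apart.

Finally, $s$ is a Lipschitz function on a $(2D-2)$-dimensional box, with range $S$. The preimage of a subinterval of length $\delta^4$ thus contains a cube with side of order $\delta^4$. The number of grid points in this cube is at least of order $(\delta^4n_b)^{2D-2}$. This exceeds $L$, because $\gamma(2D-2)>1$. ∎

Call a reflection $y\mapsto2y_i-y$ *short* at $y$ if $|y-y_i|\le\delta^2$.

**Lemma 8.** *Every point of $Y$ is within $O(L^{-4/3})$ of a point obtained from $y_1$ by $e^{o(L)}$ short reflections, with bounds uniform over $Y$.*

*Proof.* It suffices to move a given $y\in Y$ to within $O(L^{-4/3})$ of $y_1$ by reflections with $|y-y_i|\le\delta^2/2$. Reflections are isometries, so applying them to $y_1$ in reverse order then proves the lemma.

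Let $y_+$ be the right endpoint of $Y$. While $y<y_+-\delta^2/4$, reflect in a node in $[y+\delta^2/16,\,y+\delta^2/8]$. Such a node exists because the gaps are $O(1/n_b)$. After $O(\delta^{-2})$ steps, $y$ lies in $[y_+-\delta^2/4,\,y_+]$.

In this region, pairs of reflections in $y_1,y_2,y_3$ give translations by $\pm h_1$ and $\pm h_2$, where $h_i=2(y_i-y_{i+1})$. The formula for the nodes gives

$$h_1\asymp n_b^{-2},\qquad\omega:=h_2/h_1=2\cos(\pi/n_b).$$

With $O(n_b^2)$ translations, we move $y$ into $[y_1-h_1,y_1]$. If $n_b\ge L^{2/3}$, we are done.

Otherwise, identify the endpoints of this interval. One translation by $h_2$, followed by at most two by $-h_1$, rotates the resulting circle by $\omega$ turns. By Dirichlet's theorem, there are integers $1\le k\le L^2$ and $k'$ with $|k\omega-k'|\le L^{-2}$.

The number $\omega$ is an algebraic integer in $(1,2)$, so it is irrational. It has at most $n_b$ conjugates, all in $[-2,2]$. Hence $k\omega-k'$ is a nonzero algebraic integer whose conjugates have modulus at most $5L^2$. Their product is a nonzero integer, so

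$$|k\omega-k'|\ge(5L^2)^{-n_b}=e^{-o(L)}.$$

After at most $k/|k\omega-k'|=e^{o(L)}$ rotations, the point is therefore within $h_1L^{-2}$ of an endpoint of the interval. At most one more translation places it this close to $y_1$. ∎

*Proof of Proposition 4.* The function $u$ is analytic and uniformly bounded in a fixed complex neighborhood of $Y\times S$. By Lemmas 6 and 7, there is a small $\epsilon_L$ such that $|u(y_i,s)|\le\epsilon_L$ for all $i$ and all complex $s$ within $\delta$ of $S$.

For $q=(x-y)^2+s$, we have $\partial_y^2\Phi(q)=2\Phi'+4(q-s)\Phi''$. Equation (6) therefore gives

$$u_{yy}=\mathcal Lu+4c\,\nu(E),\qquad\mathcal L=-4s\,\partial_s^2+(2+4a)\,\partial_s+4b.\tag{10}$$

Put $v=\mathcal Lu$. Since $bc=0$, applying $\mathcal L$ to (10) gives $v_{yy}=\mathcal Lv$. For $s\in S$ and $|h|\le\delta^2$, Taylor expansion in $y$ now yields

$$v(y_i+h,s)+v(y_i-h,s)=2\sum_{k\ge0}\frac{h^{2k}}{(2k)!}\,\mathcal L^{k+1}u(y_i,s).\tag{11}$$

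Cauchy's estimates on $k$ nested disks, with radii decreasing in steps of $\delta/k$, give

$$|\mathcal L^ku(y_i,s)|\le(Ck^2/\delta^2)^k\epsilon_L .$$

By Stirling's formula, the $k$th term of (11) is at most $C'\delta^{-2}(C'\delta^2)^k\epsilon_L$ in modulus. The sum is therefore small, uniformly in $i$, $h$ and $s$.

Taking $h=0$ shows that $v(y_1,s)$ is small. By (11), each short reflection changes $|v(\cdot,s)|$ by a uniformly small amount. So $v(\cdot,s)$ is small at all the points supplied by Lemma 8. These points form a rich set in $Y$, and Lemma 6 shows that $v$ is uniformly small on $Y\times S$.

Finally, integrate (10) twice in $y$. For each $s$, the function $u(\cdot,s)$ differs on $Y$ from a quadratic polynomial by a uniformly small amount. This polynomial is small at $y_1$, $y_{\lceil n_b/2\rceil}$ and $y_{n_b}$, whose mutual distances are bounded below. It is therefore small on $Y$, and so is $u(\cdot,s)$, uniformly in $s$. ∎

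## References

1. B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38:1227–1248, 2017.
2. D. G. Bourgin and R. Duffin. The Dirichlet problem for the vibrating string equation. *Bull. Amer. Math. Soc.*, 45:851–858, 1939.
3. S. Dolgov, D. Kressner, and C. Strössner. Functional Tucker approximation using Chebyshev interpolation. *SIAM J. Sci. Comput.*, 43:A2190–A2210, 2021.
4. W. Fong and E. Darve. The black-box fast multipole method. *J. Comput. Phys.*, 228:8712–8725, 2009.
5. I. Gohberg and N. Krupnik. *One-Dimensional Linear Singular Integral Equations I*. Birkhäuser, 1992.
6. M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 17:848–869, 1996.
7. W. Hackbusch and B. N. Khoromskij. Low-rank Kronecker-product approximation to multi-dimensional nonlocal operators. Part I. *Computing*, 76:177–202, 2006.
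8. N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53:217–288, 2011.
9. Y. Li and J. Liu. Hierarchical matrices with Tucker blocks: construction and forward evaluation. arXiv:2508.05958.
10. E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
11. A. K. Saibaba, R. Minster, and M. E. Kilmer. Efficient randomized tensor-based algorithms for function approximation and low-rank kernel interactions. arXiv:2107.13107.
12. T. Shi and A. Townsend. On the compressibility of tensors. *SIAM J. Matrix Anal. Appl.*, 42:275–298, 2021.
13. L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
14. M. Webb. Low-rank approximation of analytic kernels. arXiv:2509.14017.
15. H. Widom. Rational approximation and $n$-dimensional diameter. *J. Approx. Theory*, 5:343–361, 1972.
16. L. Ying, G. Biros, and D. Zorin. A kernel-independent adaptive fast multipole algorithm in two and three dimensions. *J. Comput. Phys.*, 196:591–626, 2004.
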